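# A SHORT PROOF OF THE FRÉCHET SINGULAR SUBDIFFERENTIAL FORMULAS FOR THE MINIMAL TIME FUNCTION ASSOCIATED WITH A COLLECTION OF BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of two formulas of Luong, Xuan, Nga and Trang for the Fréchet singular subdifferential of the minimal time function associated with finitely many nonempty bounded sets in a normed space. The formula on the target follows from three elementary inequalities. For convex sets, the formula at points of finite positive time is then deduced by changing the target.

**Keywords:** Minimal time function, Fréchet singular subdifferentials, Sublevel sets, Normed spaces.

## 1. Introduction and preliminaries

Let $X$ be a real normed space. A nonempty target $\Omega\subset X$ and a nonempty set of velocities $F\subset X$ determine the minimal time function

$$
T^F_\Omega(x):=\inf\{t\ge 0:(x+tF)\cap\Omega\ne\emptyset\},\qquad x\in X,
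$$

where $\inf\emptyset=+\infty$. Nguyen and Qin [5] replaced $F$ by a collection $\mathcal U=\{U_1,\dots,U_m\}$ of nonempty subsets of $X$ and studied

$$
T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ (x+t_1U_1+\dots+t_mU_m)\cap\Omega\ne\emptyset\}.
$$

For two bounded sets and a closed target, Luong, Xuan, Nga and Trang computed the Fréchet singular subdifferential of $T_{\mathcal U,\Omega}$ on the target [1, Theorem 2.1]. When the two sets are convex, they also computed it at points of finite positive time [1, Theorem 2.2]. The two theorems are proved separately, and in each the harder inclusion is obtained by contradiction along sequences.

The closest earlier argument, and the shortest we know, is that of Nam and Cuong [3, Proposition 4.2 and Theorem 4.3]. It treats $T^F_\Omega$ with $F$ closed, bounded and convex, and outside the target it gives the support function condition in (2.6) below as an inequality. It consists of four $\varepsilon$–$\delta$ arguments, one for each inclusion, and uses two auxiliary results of Mordukhovich and Nam [2, Propositions 3.1 and 3.2]. For the last inclusion, Nam and Cuong take a sublevel set as a new target and distinguish two cases. We borrow this change of target from them. The test points used below, obtained by moving forward or backward along a velocity, also occur in [1] [2] [3].

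Our simplification is to express the singular subdifferential through strict sublevel sets alone (Lemma 1.1). The change of target then visibly preserves the whole singular subdifferential, so neither inclusion has to be proved a second time. On the target, the proof reduces to three inequalities. No sequences, case distinctions or results from the literature are needed. We allow any $m$, and we do not use the assumptions of [1] that $\Omega$ is closed, $U_1\cap U_2\subset\{0\}$ and $U_1\cup U_2\neq\{0\}$.

We now fix the notation. The dual of $X$ is $X^*$, and $\rho_A(\zeta):=\sup_{a\in A}\langle\zeta,a\rangle$ is the support function of $A\subset X$. Let $x_0\in S\subset X$, with $S$ not necessarily closed. The Fréchet normal cone $\hat N_S(x_0)$ consists of those $\zeta\in X^*$ for which, given any $\varepsilon>0$,

$$
\langle\zeta,y-x_0\rangle\le\varepsilon\|y-x_0\|\quad\text{for all }y\in S\text{ sufficiently close to }x_0 .
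$$

This cone does not change under an equivalent norm. If $f:X\to\mathbb R\cup\{+\infty\}$ is finite at $x_0$, its Fréchet singular subdifferential there is

$$
\hat\partial^\infty f(x_0):=\{\zeta\in X^*:(\zeta,0)\in\hat N_{\operatorname{epi}(f)}(x_0,f(x_0))\},
$$

where $\operatorname{epi}(f):=\{(y,\beta)\in X\times\mathbb R:f(y)\le\beta\}$. We abbreviate $\{y\in X:f(y)<a\}$ to $\{f<a\}$.

Once $x_0$ and $\zeta$ are fixed, we put, for $S\ni x_0$ and $\delta>0$,

$$
h(S,\delta):=\sup\{\langle\zeta,y-x_0\rangle:\ y\in S,\ \|y-x_0\|<\delta\}\ \ge 0 .
$$

All asymptotic notation refers to $\delta\to0^+$. The first equivalence below is a standard rewording of the definition.

**Lemma 1.1.** *Let $\zeta\in X^*$, $x_0\in S\subset X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x_0$. Then*

$$
\zeta\in\hat N_S(x_0)\iff h(S,\delta)=o(\delta),\tag{1.1}
$$

$$
\zeta\in\hat\partial^\infty f(x_0)\iff h(\{f<f(x_0)+\delta\},\delta)=o(\delta).\tag{1.2}
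$$

*Proof.* If $\zeta\in\hat N_S(x_0)$ and $\varepsilon>0$, then $h(S,\delta)\le\varepsilon\delta$ for small $\delta$. The converse holds because $\langle\zeta,y-x_0\rangle\le h(S,2\|y-x_0\|)$ for $y\in S\setminus\{x_0\}$.

Now apply (1.1) to $\operatorname{epi}(f)$ and $(\zeta,0)$, with the norm $\max\{\|y\|,|\beta|\}$ on $X\times\mathbb R$. This gives (1.2), since a number $\beta\ge f(y)$ with $|\beta-f(x_0)|<\delta$ exists exactly when $f(y)<f(x_0)+\delta$. $\square$

## 2. Fréchet singular subdifferentials through sublevel sets

In this section $U_1,\dots,U_m$ are nonempty bounded subsets of $X$, and $\Omega\subset X$ is any nonempty set. We write $T:=T_{\mathcal U,\Omega}$ and $\mathcal R(r):=\{x\in X:T(x)\le r\}$, and we set

$$
F:=\Big\{\sum_{i=1}^m\lambda_iu_i:\ u_i\in U_i,\ \lambda_i\ge0,\ \sum_{i=1}^m\lambda_i=1\Big\}.
$$

For $t\ge0$, the set $tF$ is the union of the sets $t_1U_1+\dots+t_mU_m$ over all $t_i\geq 0$ with sum $t$. Moreover, $F$ contains each $U_i$ and lies in the convex hull of their union. Hence $F$ is bounded and

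$$
T=T^F_\Omega,\qquad \rho_F=\max_i\rho_{U_i}.\tag{2.1}
$$

The set $F$ need not be closed or convex. Fix a number $L>1+\sup_{u\in F}\|u\|$.

We begin with points of the target.

**Theorem 2.1.** *Let $U_1,\dots,U_m$ be nonempty and bounded, and let $x_0\in\Omega$. Then*

$$
\hat\partial^\infty T_{\mathcal U,\Omega}(x_0)=\hat N_\Omega(x_0)\cap\{\zeta\in X^*:\max_i\rho_{U_i}(-\zeta)\le0\}.\tag{2.2}
$$

*Proof.* Fix $\zeta\in X^*$ and put $g(\delta):=h(\{T<\delta\},\delta)$. Since $\Omega\subset\{T<\delta\}$,

$$
h(\Omega,\delta)\le g(\delta).\tag{2.3}
$$

For each $u\in F$, the point $y=x_0-\delta u$ satisfies $T(y)\le\delta<L\delta$ and $\|y-x_0\|<L\delta$. Therefore

$$
\delta\rho_F(-\zeta)\le g(L\delta).\tag{2.4}
$$

Any $y$ with $T(y)<\delta$ has the form $w-tu$ with $w\in\Omega$, $u\in F$ and $0\le t<\delta$. If also $\|y-x_0\|<\delta$, then $\|w-x_0\|<L\delta$. As $\langle\zeta,y-x_0\rangle\le\langle\zeta,w-x_0\rangle+t\rho_F(-\zeta)$, we get

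$$
g(\delta)\le h(\Omega,L\delta)\quad\text{whenever }\rho_F(-\zeta)\le0.\tag{2.5}
$$

By (2.3)–(2.5), $g(\delta)=o(\delta)$ if and only if $h(\Omega,\delta)=o(\delta)$ and $\rho_F(-\zeta)\le0$. Since $T(x_0)=0$, Lemma 1.1 and (2.1) turn this equivalence into (2.2). $\square$

At points of finite positive time, the support function also satisfies the opposite inequality. This is [1, Proposition 2.1], which we prove directly.

**Proposition 2.1.** *Let $U_1,\dots,U_m$ be nonempty and bounded, and let $0<r:=T(x_0)<+\infty$. Then $\rho_F(-\zeta)\ge0$ for every $\zeta\in\hat N_{\mathcal R(r)}(x_0)$.*

*Proof.* Given $\delta\in(0,r)$, choose $t\in[r,r+\delta)$ and $u\in F$ with $x_0+tu\in\Omega$. Then $T(x_0+\delta u)\le t-\delta<r$, so by (1.1)

$$
-\delta\rho_F(-\zeta)\le\langle\zeta,\delta u\rangle\le h(\mathcal R(r),L\delta)=o(\delta).
$$

Divide by $\delta$ and let $\delta\to0^+$. $\square$

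The second formula now follows from the first. The identity (2.7) in its proof is the principle of optimality [2, Proposition 3.1], written for sublevel sets and proved here without closedness assumptions.

**Theorem 2.2.** *Let $U_1,\dots,U_m$ be nonempty, bounded and convex, and let $0<r:=T_{\mathcal U,\Omega}(x_0)<+\infty$. Then*

$$
\hat\partial^\infty T_{\mathcal U,\Omega}(x_0)=\hat N_{\mathcal R(r)}(x_0)\cap\{\zeta\in X^*:\max_i\rho_{U_i}(-\zeta)=0\}.\tag{2.6}
$$

*Proof.* Put $S:=\mathcal R(r)$. We claim that

$$
\{T<r+\delta\}=\{T^F_S<\delta\}\quad\text{for all }\delta>0.\tag{2.7}
$$

Suppose that $y+tu\in\Omega$ with $u\in F$ and $0\le t<r+\delta$. The number $s:=\max\{t-r,0\}$ satisfies $s<\delta$ and $0\le t-s\le r$. Thus $y+su\in S$ and $T^F_S(y)<\delta$.

Conversely, suppose that $y+su\in S$ with $u\in F$ and $0\le s<\delta$. Then $y+su+tv\in\Omega$ for some $v\in F$ and $0\le t<r+\delta-s$. Convexity gives $aU_i+bU_i=(a+b)U_i$ for $a,b\ge0$, so $su+tv\in(s+t)F$. Hence $T(y)\le s+t<r+\delta$, which proves (2.7).

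Since $T(x_0)=r$ and $T^F_S(x_0)=0$, it follows from (1.2) and (2.7) that

$$
\hat\partial^\infty T(x_0)=\hat\partial^\infty T^F_S(x_0).
$$

By Theorem 2.1 for the target $S$, the right-hand side is $\hat N_S(x_0)\cap\{\zeta:\rho_F(-\zeta)\le0\}$. Proposition 2.1 and (2.1) now give (2.6). $\square$

Taking $m=2$ recovers Theorems 2.1 and 2.2 of [1].

**Remark 2.1.** Proximal normals are defined by requiring $\langle\zeta,y-x_0\rangle\le C\|y-x_0\|^2$ for some $C\geq 0$ and all $y\in S$ near $x_0$. Replacing $o(\delta)$ by $O(\delta^2)$ throughout proves (2.2) and (2.6), under the same hypotheses, for proximal normal cones and the singular subdifferential they define. For locally Lipschitz differential inclusions in $\mathbb R^n$ with compact convex values and linear growth, the proximal formulas are due to Nguyen [4, Theorem 3.2].

## References

Statement numbers in [2] [3] [4] refer to the arXiv versions.

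[1] Nguyen Van Luong, Nguyen Thi Xuan, Nguyen Thi Nga, Van Thi Trang (2022), Fréchet singular subdifferentials of the minimal time function associated with a collection of sets, *Hong Duc University Journal of Science* E7, vol. 12, 57-65.

[2] B. Mordukhovich, N.M. Nam (2011), Subgradients of minimal time functions under minimal requirements, *J. Convex Anal.* 18, 915-947; arXiv:1009.1585.

[3] N.M. Nam, D.V. Cuong (2019), Subgradients of minimal time functions without calmness, *J. Convex Anal.* 26; arXiv:1705.07555.

[4] L.V. Nguyen (2015), Variational analysis and regularity of the minimum time function for differential inclusions, arXiv:1502.04846.

[5] L.V. Nguyen, X. Qin (2020), The minimal time function associated with a collection of sets, *ESAIM Control Optim. Calc. Var.* 26, article 93.
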